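# Stable Causal Assumptions and Identification Beyond Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assumption about a causal model is *stable* if it survives every change of the structural functions. Galles and Pearl offered stability as the chief reason for stating assumptions in graphs. We ask whether all stable knowledge about a recursive model is graphical.

For finite-valued variables, we show that every stable conditional independence among counterfactuals follows from independences among the errors. We then classify the stable assumptions that are smooth near the uniform law, and determine exactly which of them identify all causal effects near that law. Some identify effects that their diagram leaves undetermined.

Specifically, suppose that independent hidden confounders each act on two variables and combine additively on the probability scale. Then all effects are identified, at every positive distribution, if and only if no parent shares a confounder with its child. Every other pair may be confounded, and the dependence on observed causes is unrestricted. Sufficiency extends to continuous variables with bounded conditional densities.

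## 1 Introduction

Counterfactual reasoning needs rules of inference, and it needs premises. For recursive systems, Galles and Pearl (1998) showed that structural equations and potential responses obey the same rules (see also [Halpern, 2000; Ibeling and Icard, 2023]). What separates the two traditions is how they state their premises. Galles and Pearl distinguished three ways of doing so, each implying the next: separation in a graph, independence of errors, and independence of counterfactuals. They favored the first on grounds of *stability*. An investigator does not know the structural functions, and so can defend only those premises that hold whatever the functions may be.

Graphical premises pass this test. Does anything else? The question has two parts. Can an ignorability assumption be stable without having a graph behind it? And can stable knowledge identify an effect that the graph does not? The completeness of the do-calculus [Huang and Valtorta, 2006; Shpitser and Pearl, 2006] settles neither part, since it takes the graph to be all that is known.

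This paper answers both. The first answer is no. With finite ranges and an arbitrary joint law of the errors, every stable counterfactual independence follows from independences among the errors. If it concerns values of variables under a single intervention, it follows from a diagram.

The second answer is yes. We classify the stable assumptions that satisfy a smoothness condition, and find that each specifies which sets of errors may interact freely. A diagram is the special case in which these are the connected sets. Another case says that distinct hidden confounders do not interact with one another, although each may interact arbitrarily with observed causes.

This second assumption has considerable identifying power. Under a diagram alone, some effect is lost as soon as a parent and its child are linked by a *chain* of confounders, however long [Tian and Pearl, 2002]. With noninteracting pairwise confounders, no effect is lost unless a parent and its child share a *single* confounder. No instrument, proxy or rank condition is needed, and we need not know which of the other pairs are confounded.

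The closest earlier result is that of Brito and Pearl (2002), who proved under the same graphical condition that *linear* models are identified at *almost* all parameter values. Ashman et al. (2023) use the condition to recover the graph of an additive-noise model. Restrictions on the interaction between a confounder and an observed variable are familiar from instrumental analysis [Wang and Tchetgen Tchetgen, 2018]; we impose none. Kivva et al. (2026) found a different limit of the do-calculus, which arises when the data consist of several marginal distributions.

Section 2 defines stability and gives two examples. Section 3 determines which assumptions are stable, and Section 4 what they identify. Section 5 compares the results with the graphical, counterfactual and linear theories. Section 6 works through an extension of the smoking example, and Section 7 concludes.

## 2 Causal Models and Stable Assumptions

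### 2.1 Definitions

Fix a directed graph $G$ on $V=\{1,\dots,n\}$ whose arrows lead from smaller to larger indices. Variable $V_i$ has parents $PA_i$ and range $\mathcal X_i$. Except in Section 4.2, ranges are finite and have at least two elements. For $W\subseteq V$, let $\overline W$ consist of the members of $W$ and their parents. A *sink* of $W$ is a member with no child in $W$.

**Definition 1 (model)** A model consists of equations $v_i=f_i(pa_i,u_i)$ and an arbitrary joint distribution of the errors $U_i$. The *response function* $R_i=f_i(\cdot,U_i)$ is a random element of the set $\mathcal R_i$ of maps from parent values to $\mathcal X_i$. The *law* of the model is the distribution $\mu$ of $(R_1,\dots,R_n)$.

Every Boolean combination of statements $Y_x=y$ is an event in $\prod_i\mathcal R_i$. We therefore identify a model with its law, and take $R_i$ as the canonical error of $V_i$. We write $\mu_S$ for the marginal on $S$, $\nu$ for the uniform law, and $\delta_r$ for a point mass.

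**Definition 2 (causal effects)** For $W\subseteq V$ and an assignment $v$, let
$$Q[W](v)=P\big(R_i(pa_i)=v_i\text{ for all }i\in W\big).$$

The notation is that of Tian and Pearl (2002). $Q[W](v)$ is the probability of $v_W$ when all other variables are set according to $v$. Thus $Q[V]$ is the observed distribution $P(v)$, and every $P(y\mid do(x))$ is a marginal of some $Q[W]$. Two properties are immediate:

**(Q1)** $Q[W]$ depends only on the variables in $\overline W$.

**(Q2)** If $j$ is a sink of $W$, then $\sum_{v_j}Q[W]=Q[W\setminus j]$.

An *assumption* is a nonempty class of laws. It *identifies* a quantity at $P$ if all its members with observed distribution $P$ agree on that quantity.

**Definition 3 (stability)** A *change of mechanisms* is a list $K=(K_1,\dots,K_n)$ of Markov kernels on the sets $\mathcal R_i$. Applying them independently turns $\mu$ into a law $K\mu$. An assumption $\mathcal C$ is *stable* if $K\mu\in\mathcal C$ for all $\mu\in\mathcal C$ and all $K$.

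To see that this is the intended notion, take any set of error distributions, give each equation a private source of noise, and let the functions $f_i$ be arbitrary. The resulting laws form a stable class. Every stable class arises in this way, with $U_i=R_i$. A stable class contains all product laws, and in particular $\nu$.

**Definition 4 (interactions)** The *interactions* of $\mu$ are the signed measures $\kappa_S$, for nonempty $S\subseteq V$, defined recursively by
$$\mu_S=\sum_{\pi}\ \bigotimes_{B\in\pi}\kappa_B, \tag{1}$$
where $\pi$ ranges over the partitions of $S$.

These are the cumulant measures of Streitberg (1990). Let $Z_i$ be the space of signed measures of mass zero on $\mathcal R_i$, and let $Z_S=\bigotimes_{i\in S}Z_i$. Put $m_i=\mu_i-\nu_i$, and $m_S=\kappa_S$ for $|S|\ge2$.

**Lemma 1**

(i) The map $\mu\mapsto(m_S)$ is a bijection from the signed measures of mass one onto $\bigoplus_S Z_S$. It is polynomial in both directions and takes $\nu$ to $0$.

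(ii) $\kappa_S(K\mu)=\big(\bigotimes_{i\in S}K_i\big)\kappa_S(\mu)$.

(iii) For disjoint $A$ and $B$, we have $R_A\perp R_B$ if and only if $\kappa_S=0$ for every $S\subseteq A\cup B$ that meets both.

*Proof:* Let $|S|\ge2$, and sum Eq. (1) over $r_i$. The partitions in which $\{i\}$ is a block already give the left side, $\mu_{S\setminus i}$. By induction, the other partitions with several blocks give zero. Hence $\kappa_S$ sums to zero over $r_i$, and so $\kappa_S\in Z_S$.

Conversely, given any tensors $m_S\in Z_S$, define $\mu$ by Eq. (1) with $S=V$. The same summation shows that Eq. (1) holds for every $S$. This proves (i).

Parts (ii) and (iii) hold because Eq. (1) has a unique solution. For (ii), apply the kernels to both sides. For (iii), note that the right side factorizes when the interactions meeting both sets are put equal to zero. □

Write $\kappa_S(v)$ for the mass that $\kappa_S$ gives to the event defining $Q[S](v)$, and likewise for other signed measures. Evaluating Eq. (1), and then sorting partitions by the block that contains a given $i\in W$, we obtain
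$$Q[W](v)=\sum_\pi\prod_{B\in\pi}\kappa_B(v), \tag{2}$$
$$Q[W](v)=\sum_{S:\ i\in S\subseteq W}\kappa_S(v)\,Q[W\setminus S](v). \tag{3}$$

We shall twice use the following element of $Z_i$. Take two response functions $r,r'$ that differ only at the parent value $p$, where they return $a$ and $b$. Then $z=\delta_r-\delta_{r'}$ satisfies
$$z(v)=1[pa_i=p]\,\big(1[v_i=a]-1[v_i=b]\big). \tag{4}$$

### 2.2 Examples

#### 2.2.1 Diagrams

A *diagram* adds bidirected *arcs* to $G$. A law is *compatible* with the diagram if $R_A\perp R_B$ whenever no arc joins the disjoint sets $A$ and $B$. By Lemma 1, this says that $\kappa_S=0$ unless $S$ is connected by arcs, and the assumption is stable.

#### 2.2.2 Noninteracting Confounders

Let $\mathcal E$ be a family of subsets of $V$. For each $e\in\mathcal E$, a hidden confounder $L_e$, of any range, acts on the variables in $e$. The confounders are mutually independent, and given them the $R_i$ are independent.

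**Definition 5 (noninteraction)** The confounders *do not interact* if the conditional law of each $R_i$ has the form
$$\mu_i+\sum_{e\ni i}\xi_{ie}(L_e), \tag{5}$$
where each $\xi_{ie}(L_e)\in Z_i$ has mean zero.

Additive tables of this kind were proposed for computational purposes in [Dagum and Galper, 1993]. Here only the hidden causes are additive. Since Eq. (5) concerns the whole response function, each confounder may modify the effects of the observed parents in any way.

Suppose, for instance, that in each individual a mechanism is susceptible to just one of its confounders. Formally, let $U_i=(J_i,L_{J_i},\varepsilon_i)$, where $J_i$ selects a confounder of $V_i$, $\varepsilon_i$ is private noise, and all the $L_e$, $J_i$ and $\varepsilon_i$ are independent. Then Eq. (5) holds for all functions $f_i$ and all distributions of these sources.

**Lemma 2** Noninteraction is stable. It implies that $\kappa_S=0$ whenever $|S|\ge2$ and $S$ lies in no $e\in\mathcal E$. Conversely, every law sufficiently close to $\nu$ that satisfies these equations arises from noninteracting confounders.

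*Proof:* A kernel applied to Eq. (5) preserves its form, which gives stability.

The measure $\mu_S$ is the expected tensor product of the random vectors (5), so $\kappa_S$ is their joint cumulant. Cumulants add over independent summands, and the summand belonging to $e$ vanishes in the coordinates outside $e$. This gives the equations.

For the converse, expand each prescribed $\kappa_S$, $|S|\ge 2$, in a fixed product basis. This writes it as a bounded number of terms $\bigotimes_{i\in S}z_i$ with all factors small. For each term, choose $e\supseteq S$ and include in $L_e$ fresh signs $(s_i)_{i\in S}$, uniform subject to $\prod_i s_i=1$. Add $s_iz_i$ to $\xi_{ie}$. Any proper subset of these signs is independent with mean zero. The addition therefore contributes $\bigotimes_i z_i$ to $\kappa_S$ and nothing to any other interaction. Near $\nu$, the resulting vectors (5) are probability distributions. □

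## 3 Which Assumptions Are Stable

### 3.1 Stable Independence

A *counterfactual independence* $\sigma$ is a statement $\alpha\perp\beta\mid\gamma$ about three counterfactual events, read as
$$P(\alpha\beta\gamma)\,P(\gamma)=P(\alpha\gamma)\,P(\beta\gamma).$$
The events may involve any number of interventions. An independence between variables is a conjunction of such statements. We call $\sigma$ *stable at* $\mu$ if it holds in $K\mu$ for every $K$.

**Theorem 1** A counterfactual independence is stable at $\mu$ if and only if it holds in every law that has all the independences $R_A\perp R_B$ of $\mu$.

The proof uses unique factorization, as Garrabrant (2021) did for product distributions. Unlike that result, and unlike faithfulness theorems [Meek, 1995], the present one starts with no graph or factorization of the errors.

*Proof:* The condition is sufficient because $K\mu$ inherits the independences of $\mu$.

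For necessity, let $E_1,\dots,E_4$ be the events $\alpha\beta\gamma$, $\gamma$, $\alpha\gamma$, $\beta\gamma$. By stability, $\sigma$ holds in $\nu$. If $E_1$ is empty, it follows that $E_3$ or $E_4$ is empty, and $\sigma$ holds in every law. So assume that all four events are nonempty.

Write $K_i\delta_r=\nu_i+\eta_i(r)$, where $\eta_i:\mathcal R_i\to Z_i$. For an event $E$, define a linear form on $Z_S$ by
$$e_S(z)=(z\otimes\nu_{V\setminus S})(E)/\nu(E).$$
Expanding the product of the kernels gives
$$F(\eta):=\frac{(K\mu)(E)}{\nu(E)}=\sum_S\sum_{r_S}\mu_S(r_S)\;e_S\Big(\bigotimes_{i\in S}\eta_i(r_i)\Big).$$
This polynomial has constant term 1 and degree at most one in each block of variables $\eta_i$. Its part in exactly the blocks $S$ has coefficient tensor $\mu_S\otimes e_S$.

The Markov kernels fill a set with nonempty interior, so $F_1F_2=F_3F_4$ identically. By unique factorization there are polynomials with constant term 1 such that
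$$F_1=gh,\qquad F_2=g'h',\qquad F_3=gh',\qquad F_4=g'h.$$
Let $T$ be the set of blocks occurring in $g$ or $g'$. By the degree bound, none of them occurs in $h$ or $h'$. Write $F|_T$ for $F$ with the blocks outside $T$ set to zero. Then
$$F_1|_T=F_3|_T,\quad F_2|_T=F_4|_T,\quad F_1|_{T^c}=F_4|_{T^c},\quad F_2|_{T^c}=F_3|_{T^c}, \tag{6}$$
$$F_k=F_k|_T\cdot F_k|_{T^c}\qquad(k=1,\dots,4). \tag{7}$$

Since $\mu_S\ne0$, Eq. (6) says only that certain forms $e_S$ coincide. This does not involve $\mu$. With $A=S\cap T$ and $B=S\setminus T$, Eq. (7) says that for each of the four events
$$\mu_S\otimes e_S=(\mu_A\otimes\mu_B)\otimes(e_A\otimes e_B).$$
Summing over $r_S$ gives $e_S=e_A\otimes e_B$. What remains is the condition
$$R_{S\cap T}\perp R_{S\setminus T}\quad\text{whenever }e_S\ne0. \tag{8}$$

Thus $\mu$ satisfies (8), and every law satisfying (8) satisfies Eqs. (6) and (7). These imply $F_1F_2=F_3F_4$. Taking $K$ to be the identity shows that $\sigma$ holds in that law. □

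Fix an intervention $do(X=x)$. Let $V_i^x$ be the value that $f_i$ returns when its parents have the values they take under this intervention. For $i\notin X$ it is the potential response. For a single treatment $X$ it is the treatment actually received. Exogeneity, ignorability given pretreatment covariates, and independence of an instrument from $Y_x$ are all statements about these variables.

**Corollary 1** Let $\alpha,\beta,\gamma$ each specify the values of some of the $V_i^x$. Then $\sigma$ is stable at $\mu$ if and only if it is implied by some diagram with which $\mu$ is compatible.

*Proof:* Sufficiency is clear, and for necessity we may again assume that $E_1$ is nonempty. Delete the arrows out of $X$, and let $W$ consist of the variables mentioned in $\sigma$ and their ancestors. The four events depend only on $R_W$, so $e_S=0$ unless $S\subseteq W$.

We claim that $e_W\neq0$ for $E_1$. This event is a disjoint union of product events, one for each assignment to $(V_i^x)_{i\in W}$ that has the mentioned values. Fix one such assignment $t$. For each $i\in W$ take $z_i$ as in Eq. (4), with $a=t_i$, and with $p$ given by $x$ on $X$ and by $t$ elsewhere. Every member of $W$ is either mentioned or is a parent, outside $X$, of another member. Hence only $t$ contributes, and $(\bigotimes_i z_i\otimes\nu_{V\setminus W})(E_1)=1$.

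By (8), $R_{W\cap T}\perp R_{W\setminus T}$ in $\mu$, and this one independence implies all of (8). The required diagram has every arc except those between $W\cap T$ and $W\setminus T$. □

### 3.2 Regular Assumptions

An assumption need not be a list of independences. To survey the other possibilities we impose one condition.

**Definition 6 (regularity)** A stable assumption is *regular* if its intersection with some neighborhood of $\nu$ is a smooth embedded submanifold without boundary.

Both examples of Section 2.2 are regular, by Lemmas 1 and 2.

**Theorem 2** Let $\mathcal C$ be regular. There are a unique family $\mathcal H$ of nonempty subsets of $V$, containing all singletons, and constants $c_\pi$ with the following properties. Every law in $\mathcal C$ satisfies
$$\kappa_S=\sum_\pi c_\pi\bigotimes_{B\in\pi}\kappa_B\qquad(S\notin\mathcal H), \tag{9}$$
where $\pi$ ranges over the partitions of $S$ into members of $\mathcal H$ of size at least two. Every law sufficiently close to $\nu$ that satisfies Eq. (9) belongs to $\mathcal C$. Conversely, every system of the form (9) defines a regular assumption.

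We call $\mathcal H$ the *interaction family* of $\mathcal C$. The method of proof, equivariance under linear maps on each factor, is standard in the study of tensor spaces (see [Bik et al., 2023]).

*Proof:* For small linear maps $A_i:Z_i\to Z_i$ and small $b_i\in Z_i$, the formula
$$K_i\delta_r=\nu_i+b_i+A_i(\delta_r-\nu_i)$$
defines a Markov kernel. By Lemma 1, $K$ sends $m_i$ to $A_im_i+b_i$. For $|S|\ge2$ it sends $m_S$ to $A_Sm_S$, where $A_S=\bigotimes_{i\in S}A_i$.

Take $b=0$. The tangent space $\mathcal T$ of $\mathcal C$ at $\nu$ is invariant under the resulting linear maps. The choice $A_i=t_i\,\mathrm{Id}$ multiplies $Z_S$ by $t^S=\prod_{i\in S}t_i$. These monomials are distinct, so $\mathcal T=\bigoplus_S(\mathcal T\cap Z_S)$. The maps $A_S$ span all endomorphisms of $Z_S$, so each summand is $0$ or $Z_S$. Let $\mathcal H=\{S:Z_S\subseteq\mathcal T\}$. It contains the singletons because $\mathcal C$ contains the product laws.

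Near $\nu$, therefore, $\mathcal C$ is the graph of smooth functions $m_S=\Phi_S(m)$, $S\notin\mathcal H$, of the free coordinates $m=(m_B)_{B\in\mathcal H}$. For small $m$, $A$ and $b$, stability gives
$$\Phi_S(Am+b)=A_S\Phi_S(m). \tag{10}$$

Put $A_i=t_i\,\mathrm{Id}$ and $b=0$, and compare the Taylor coefficients of $t^S$. A product of monomials $t^B$ equals $t^S$ only when the sets $B$ partition $S$. Hence
$$\Phi_S(m)=\sum_\pi N_\pi\Big(\bigotimes_{B\in\pi}m_B\Big),$$
where $\pi$ ranges over the partitions of $S$ into members of $\mathcal H$, and each $N_\pi$ is an endomorphism of $Z_S$.

In particular $\Phi_S$ is a polynomial, and Eq. (10) holds identically. Different partitions have different degrees in the variables $m_B$, so each $N_\pi$ commutes with every $A_S$. It is therefore a scalar $c_\pi$. Taking $A=\mathrm{Id}$ shows that $\Phi_S$ does not depend on the singleton coordinates, so $c_\pi=0$ when $\pi$ has a singleton block.

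This shows that $\mathcal C$ is described by Eq. (9) near $\nu$. Any $\mu\in\mathcal C$ is moved close to $\nu$ by $A_i=t\,\mathrm{Id}$ with $t>0$ small. This multiplies both sides of Eq. (9) by $t^{|S|}$, so $\mu$ satisfies Eq. (9) too.

Conversely, Eq. (9) is preserved by every $K$. It defines the graph of a polynomial map with tangent space $\bigoplus_{B\in\mathcal H}Z_B$ at $\nu$. This gives regularity, and also the uniqueness of $\mathcal H$. □

For a diagram, $\mathcal H$ consists of the connected sets. For noninteracting confounders, it consists of the singletons and the nonempty subsets of members of $\mathcal E$. In both cases all $c_\pi$ vanish.

## 4 Identification under Stable Assumptions

### 4.1 A Criterion for All Regular Assumptions

**Definition 7 (collision)** Two distinct sets $B$ and $C$ *collide* if every sink of either lies in $\overline B\cap\overline C$.

Let $\mathcal F_B$ be the space of functions of $v_{\overline B}$ that sum to zero over each sink of $B$. For $A\subseteq V$, let $\mathcal D_A$ be the space of functions of $v_A$ that sum to zero over each variable of $A$. The spaces $\mathcal D_A$ are nonzero, and give the usual orthogonal decomposition of the functions of $v$. We have
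$$\mathcal F_B=\bigoplus_{\mathrm{sinks}(B)\subseteq A\subseteq\overline B}\mathcal D_A. \tag{11}$$
Thus $\mathcal F_B$ and $\mathcal F_C$ share a nonzero element if $B$ and $C$ collide, and are orthogonal otherwise. Evans (2018) used this decomposition to compute the dimension of hidden-variable networks.

**Lemma 3** The evaluation $z\mapsto z(v)$ maps $Z_B$ onto $\mathcal F_B$.

*Proof:* Summing $z(v)$ over a sink $j$ removes the condition on $r_j$ and gives zero. So the image lies in $\mathcal F_B$.

Let $\Pi$ be the set of parents of members of $B$. It consists of the members of $\overline B$ that are not sinks of $B$. Hence $\mathcal F_B$ is spanned by the functions
$$1[v_\Pi=t]\prod_{j\text{ a sink}}\big(1[v_j=a_j]-1[v_j=b_j]\big).$$
Such a function is the evaluation of $\bigotimes_{i\in B}z_i$, with $z_i$ as in Eq. (4). Take $p=t_{PA_i}$ for every $i$, take $(a,b)=(a_i,b_i)$ at a sink, and take $a=t_i$ elsewhere. □

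**Theorem 3** Let $\mathcal C$ be a regular assumption with interaction family $\mathcal H$.

(a) If two members of $\mathcal H$ collide, then every neighborhood of $\nu$ contains two laws of $\mathcal C$ with the same observed distribution and different causal effects.

(b) If no two members collide, there is a polynomial $\Delta(P)$, nonzero at the uniform distribution, such that $\mathcal C$ identifies all causal effects wherever $\Delta(P)\ne0$. The effects are then rational functions of $P$.

In case (b), all effects are identified near the uniform distribution. They are also identified at almost every law of $\mathcal C$, with respect to Lebesgue measure on the free coordinates, since $\Delta$ is a nonzero polynomial in those coordinates.

*Proof:* (a) Let $B$ and $C$ collide, say with $C\not\subseteq B$. Choose a nonzero $\varphi\in\mathcal F_B\cap\mathcal F_C$. By Lemma 3, for small $\epsilon$ we can choose a small $m_B$ with $m_B(v)=\epsilon\varphi(v)/|\mathcal X_B|$. Set the other free coordinates to zero. Every partition in Eq. (9) has at least two blocks, so the dependent interactions vanish as well. By Theorem 2 we obtain a law in $\mathcal C$, and by Eq. (2) it has
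$$Q[W](v)=\frac{1+\epsilon\,\varphi(v)\,1[B\subseteq W]}{|\mathcal X_W|}.$$
Do the same with $C$ in place of $B$. The two laws agree on $Q[V]$ and differ on $Q[B]$.

(b) We recover the functions $\kappa_S(v)$ by induction on the largest element $i$ of $S$. Apply Eq. (3) to $W=\{1,\dots,i\}$, and substitute Eq. (9) for each $S\notin\mathcal H$. Exactly one block of each partition contains $i$, so
$$P(v_1,\dots,v_i)=\sum_{B\in\mathcal H,\ \max B=i}\kappa_B(v)\,w_B(v), \tag{12}$$
where each $w_B$ is a polynomial in interactions already recovered. At $\nu$, it is the positive constant $1/|\mathcal X_{W\setminus B}|$.

Write $\kappa_i(v)=1/|\mathcal X_i|+m_i(v)$. Then Eq. (12) is a linear system $\Lambda_i\mathbf m=\mathbf y$ for the unknown functions $m_B(v)\in\mathcal F_B$. Since these spaces are orthogonal, $\Lambda_i$ is injective at $\nu$. Wherever it is injective,
$$\mathbf m=(\Lambda_i^{\top}\Lambda_i)^{-1}\Lambda_i^{\top}\mathbf y.$$
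Eq. (9) then gives the remaining $\kappa_S(v)$ with largest element $i$.

Inductively, each $\det\Lambda_i^\top\Lambda_i$ is a rational function of $P$, defined wherever the earlier determinants are nonzero, and nonzero at the uniform distribution. Write each over a denominator that is a product of earlier numerators, and let $\Delta$ be the product of all the numerators. Where $\Delta\ne0$, Eq. (2) gives every $Q[W]$. □

Call a set *arrow-free* if no arrow joins two of its members. A confounder forms a *bow* if it acts on both a parent and its child.

**Corollary 2** For noninteracting confounders, case (b) holds if and only if there is no bow. If there is no bow and every arrow-free set has a confounder, then every distribution sufficiently close to uniform arises from such a model, and determines all of its causal effects.

*Proof:* A bow on $j\to i$ makes $\{i\}$ and $\{i,j\}$ collide.

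If there is no bow, every $B\in\mathcal H$ is arrow-free and consists of its own sinks. For each nonempty $A$ there is exactly one arrow-free $B$ with $B\subseteq A\subseteq\overline B$. Indeed, going through $A$ from last to first, we must put an element in $B$ precisely when it has no child in $B$. (This is the unique kernel of an acyclic graph [von Neumann and Morgenstern, 1944].) By Eq. (11), there is no collision.

If all nonempty arrow-free sets are in $\mathcal H$, the same fact shows that the spaces $\mathcal F_B$ together span all functions of sum zero. By Lemma 3 and Eq. (2), the map from the free coordinates to $P$ is then a submersion at $\nu$. Its image contains a neighborhood of the uniform distribution. □

### 4.2 Identification at Every Positive Distribution

Theorem 3 permits an exceptional set on which identification fails. We now show that for pairwise confounding there is no such set among the positive distributions. The argument uses signs rather than determinants, and so it applies to arbitrary ranges.

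In this subsection each $\mathcal X_i$ carries a reference probability measure $\lambda_i$. We take the $Q[W]$ to be jointly measurable densities that satisfy (Q1) and (Q2), with integrals in place of sums. The functions $\kappa_S(v)$ are defined by Eq. (2), so Eq. (3) still holds. For finite ranges and uniform $\lambda_i$, this only rescales the earlier quantities. Equalities and bounds are understood almost everywhere.

**Lemma 4** Let $d_0$ be a constant. For $1\le j\le k$, let $d_j$ be a function of $v_1,\dots,v_j$ with $\int d_j\,d\lambda_j(v_j)=0$. Let $w_0,\dots,w_k$ be arbitrary positive functions of $v_1,\dots,v_k$, and put
$$g=\sum_{j=0}^k d_jw_j.$$
If $g=0$, then every $d_j=0$. If $|g|\le\epsilon$ and all $w_j$ lie in $[1/M,M]$, then $|d_j|\le M(1+M^2)^j\epsilon$.

*Proof:* Fix $v_1,\dots,v_j$. A function with integral zero is nonnegative on a set of positive measure. Choose $v_{j+1},\dots,v_k$ in order, so that each $d_l$ with $l>j$ is nonnegative; later choices do not affect earlier $d_l$. By Fubini's theorem these continuations form a set of positive measure. For almost all $v_1,\dots,v_j$ we may therefore pick one outside any given null set. At that point
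$$d_jw_j\le g-\sum_{l<j}d_lw_l.$$
Choosing the later terms nonpositive gives the reverse inequality at another point, where $d_j$ has the same value.

If $g=0$ and the earlier $d_l$ vanish, the two inequalities give $d_j=0$. In the bounded case they give
$$|d_j|\le M\epsilon+M^2\sum_{l<j}\|d_l\|_\infty.$$
Both claims follow by induction. □

Call a set *excess* if it has at least three elements, or consists of a parent and its child.

**Theorem 4** Let $T\subseteq V$, and let two models on $G$ have positive densities $Q[W]$ and $Q'[W]$ for all $W\subseteq T$.

(a) Suppose that in both models $\kappa_S(v)=0$ for every excess set $S\subseteq T$. If $Q[T]=Q'[T]$, then $Q[W]=Q'[W]$ for all $W\subseteq T$.

(b) Suppose that all these densities lie in $[1/M,M]$, that in both models $|\kappa_S(v)|\le\epsilon$ for every excess set $S\subseteq T$, and that $|Q[T]-Q'[T]|\le\epsilon$. Then $|Q[W]-Q'[W]|\le\Gamma\epsilon$ for all $W\subseteq T$, where $\Gamma$ depends only on $|T|$ and $M$.

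*Proof:* (a) Take $i\in T$, and let $W$ be the set of earlier members of $T$. Assume inductively that the two models agree on all subsets of $W$. They also agree on $Q[W\cup i]$, which is obtained from $Q[T]$ by integrating out the later variables, from last to first.

Let $N=W\setminus PA_i$. Since the excess interactions vanish, Eq. (3) reads
$$Q[W\cup i]=\kappa_i\,Q[W]+\sum_{j\in N}\kappa_{ij}\,Q[W\setminus j].$$
Subtract the same equation for the second model. With $d_0=\kappa_i-\kappa_i'$ and $d_j=\kappa_{ij}-\kappa'_{ij}$, we get
$$d_0\,Q[W]+\sum_{j\in N}d_j\,Q[W\setminus j]=0. \tag{13}$$

Now fix all variables outside $N$; these include $V_i$ and its parents. We check the hypotheses of Lemma 4 in the remaining variables.

- By (Q1), $d_0$ is a constant.
- Since $\kappa_{ij}=Q[\{i,j\}]-Q[i]\,Q[j]$, the function $d_j$ depends only on $v_j$ and on parents of $j$, which come earlier.
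- Since $j$ is not a parent of $i$, it is a sink of $\{i,j\}$, and $Q[i]$ does not depend on $v_j$. By (Q2), $d_j$ integrates to zero over $v_j$.
- The weights $Q[W]$ and $Q[W\setminus j]$ are positive.

Hence $d_0$ and all the $d_j$ vanish. By Eq. (3), the models agree on $Q[W'\cup i]$ for every $W'\subseteq W$. This completes the induction.

(b) Repeat the induction, writing $O(\epsilon)$ for a bound whose constant depends only on $|T|$ and $M$. Integration against $\lambda_j$ does not increase a uniform bound, so the two versions of $Q[W\cup i]$ differ by at most $\epsilon$. The excess terms of Eq. (3) are $O(\epsilon)$. The weights in the two models differ by $O(\epsilon)$, and they multiply functions $\kappa_i$ and $\kappa_{ij}$ that are bounded by $M^2$.

Thus the left side of Eq. (13) is $O(\epsilon)$. By Lemma 4, so are $d_0$ and the $d_j$. By Eq. (3), so is $Q[W'\cup i]-Q'[W'\cup i]$ for every $W'\subseteq W$. □

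**Corollary 3** Suppose the confounders are independent and noninteracting, and each acts on two variables.

(i) For finite ranges, all causal effects are identified at every positive observed distribution if and only if there is no bow. In that case each effect is given by one rational formula, valid at all such distributions. The probabilities $P(X=x',Y_x=y)$, for a single variable $X$, are identified as well.

(ii) For arbitrary ranges, suppose that the conditional density of each $V_i$ is a sum of bounded measurable terms
$$q_i(v_i,pa_i)+\sum_{e\ni i}\xi_{ie}(v_i,pa_i,L_e).$$
Among such models without a bow, a positive observed density determines all interventional densities almost everywhere.

*Proof:* (i) Necessity follows from Corollary 2 and Theorem 3(a). If there is no bow, the excess interactions vanish by Lemma 2. Moreover $Q[W](v)\ge P(v)>0$. So Theorem 4(a) applies with $T=V$. Lemma 4 also shows that each map $\Lambda_i$ of Theorem 3 is injective at every such law, so the rational formulas constructed there remain valid.

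Next, $P(X=x',Y_x=y)$ is a sum of probabilities of product events. Each is the event defining some $Q[V](v)$ with $v_X=x$, except that $R_X$ is required to return $x'$. Expand each by Eq. (1). No block with a nonzero interaction contains both $X$ and a child of $X$. Every factor is therefore an identified quantity $\kappa_B(v)$, with $x'$ in place of $x$ when $X\in B$.

(ii) Here $Q[W]$ is the expectation, over the confounders, of the product of the conditional densities for $W$. Properties (Q1) and (Q2) follow. Each $\kappa_S(v)$ is a joint cumulant of these densities, and it vanishes on excess sets as in Lemma 2. Since the densities are bounded, $Q[W]$ is at least a positive constant times $Q[V]$. So Theorem 4(a) applies. □

Theorem 4 also helps when the diagram has bows. The standard identification algorithm fails when it has computed some $Q[T]$ and cannot pass to a required $Q[W]$ with $W\subset T$ [Shpitser and Pearl, 2006]. Under pairwise noninteraction, Theorem 4 supplies this step whenever $T$ itself contains no bow.

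## 5 Comparison with Graphs, Ignorability, and Linear Models

Applied to a diagram, Theorem 3 recovers the condition of Tian and Pearl (2002). Suppose the ends of an arrow $j\to i$ are joined by a path of arcs with vertex set $C$. Both $C$ and $C\setminus j$ are connected, and they collide because $j$ is not a sink of $C$. If there is no such arrow, every connected set is arrow-free and there is no collision.

Noninteraction thus replaces "no path of arcs between parent and child" by "no arc between parent and child." One might suspect that it does so by implying some additional ignorability condition. It does not.

**Corollary 4** Take finite ranges, and a diagram without bows in which some parent is joined to its child by a path of arcs. Let $\mathcal C$ be the class with one noninteracting confounder for each arc. Then $\mathcal C$ is stable and identifies all effects at every positive distribution. The set of all counterfactual independences valid in $\mathcal C$ does not.

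*Proof:* The first claim is Lemma 2 together with Corollary 3. By Lemma 2, $\mathcal C$ contains a law with $\kappa_{ij}\ne0$ on every arc. The error independences of this law are exactly those of the diagram. Any counterfactual independence valid in $\mathcal C$ is stable at this law, so by Theorem 1 it holds in every law compatible with the diagram. By Theorem 3(a), two of those laws have the same positive observed distribution and different effects. □

Linear models provide a second comparison. In them, the absence of bows gives identification only almost everywhere, and Drton et al. (2011) determined the diagrams for which exceptional parameters exist. Corollary 3 has no exceptional positive distributions, because the coefficients in Eq. (13) are probabilities and cannot change sign. Neither result contains the other: a linear model is additive on the scale of the outcome, whereas Eq. (5) is additive on the scale of probability.

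## 6 Applying Noninteraction: Example

Galles and Pearl (1998) illustrate their calculus with smoking $X$, tar deposits $Z$ and cancer $Y$. The arrows are $X\to Z\to Y$, and a hidden genotype acts on $X$ and $Y$. The front-door formula then identifies the effect of smoking.

Add a measured childhood airway disease $D$, with $D\to Y$. Let the home environment confound $D$ with smoking, and let lung anatomy confound $D$ with tar. The arcs are now
$$X\leftrightarrow Y,\qquad X\leftrightarrow D,\qquad D\leftrightarrow Z.$$

The diagram alone no longer identifies the effect. The sets $\{D,Z\}$ and $\{X,D,Z\}$ collide, and in the two laws of Theorem 3(a) we may take $\varphi$ to be a function of $(d,z)$. Let $Y$ be binary and unconfounded, with $P(Y=1\mid d,z)=\tfrac12+\epsilon\varphi(d,z)$ in both. The laws then agree on the observed distribution and disagree on $P(y\mid do(x))$.

There is no bow, however. Assume that the three confounders do not interact and that $P$ is positive.

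**Task 1.** *Compute $g(d,z;x)=P(d,z\mid do(x))$.*

Since $\kappa_{XZ}=0$, we have $Q[Z]=P(z\mid x)$. Eq. (3) gives
$$P(x,d,z)=P(z\mid x)\,P(x,d)+\kappa_{DZ}\,P(x).$$
Solving for $\kappa_{DZ}$ and substituting in $g=P(d)\,P(z\mid x)+\kappa_{DZ}$, we find
$$g(d,z;x)=P(d,z\mid x)+P(z\mid x)\,\big[P(d)-P(d\mid x)\big]. \tag{14}$$

**Task 2.** *Compute $Q[Y]=P(y\mid do(d,z))$.*

Eq. (3) gives
$$P(x,d,z,y)=Q[Y]\,P(x,d,z)+\kappa_{XY}\,g(d,z;x).$$
Divide by $g$ and sum over $x$. The term in $\kappa_{XY}$ sums to zero, so
$$Q[Y]=\frac{\sum_{x'}P(x',d,z,y)/g(d,z;x')}{\sum_{x'}P(x',d,z)/g(d,z;x')}. \tag{15}$$

**Task 3.** *Compute $P(y\mid do(x))$.*

No arc joins $Y$ to $D$ or $Z$, so $Q[\{D,Z,Y\}]=g\cdot Q[Y]$. Hence
$$P(y\mid do(x))=\sum_{d,z}g(d,z;x)\,\frac{\sum_{x'}P(x',d,z,y)/g(d,z;x')}{\sum_{x'}P(x',d,z)/g(d,z;x')}. \tag{16}$$

When $D$ is absent, $g$ reduces to $P(z\mid x)$ and Eq. (16) becomes the front-door formula.

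## 7 Conclusions and Discussion

The argument from stability to graphs is correct for the premises that Galles and Pearl compared. With finite ranges, a counterfactual independence that does not rely on particular functions is a consequence of error independence. For the usual ignorability statements it is a consequence of a diagram.

Stable knowledge is nevertheless wider than graphical knowledge. A diagram declares certain errors independent, and then allows every interaction that those independences leave open. Among regular assumptions this is one choice of interaction family out of many. Removing the interactions between distinct pairwise confounders adds no counterfactual independence, yet it identifies every effect in a diagram without bows.

Stability does not make an assumption true, and noninteraction needs substantive support in each application. Theorem 4(b) shows that, for densities bounded above and below, a small violation causes only a proportionally small error.

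Three questions remain open. Our criteria are necessary and sufficient for identifying all effects together; for one effect in a diagram with bows we have only a sufficient condition. For confounders that act on three or more variables, we have proved identification near the uniform law and almost everywhere, but not at every positive distribution. Finally, Theorem 2 does not cover stable assumptions that are singular at the uniform law, as bounds on the number of hidden states can be.

## References

[Ashman et al., 2023] M. Ashman, C. Ma, A. Hilmkil, J. Jennings, and C. Zhang. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023.

[Bik et al., 2023] A. Bik, J. Draisma, R. H. Eggermont, and A. Snowden. The geometry of polynomial representations. *International Mathematics Research Notices*, 2023.

[Brito and Pearl, 2002] C. Brito and J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling*, 9, 2002.

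[Dagum and Galper, 1993] P. Dagum and A. Galper. Additive belief-network models. *UAI*, 1993.

[Drton et al., 2011] M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39, 2011.

[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[Galles and Pearl, 1998] D. Galles and J. Pearl. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3, 1998.

[Garrabrant, 2021] S. Garrabrant. Temporal inference with finite factored sets. arXiv:2109.11513, 2021.

[Halpern, 2000] J. Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12, 2000.

[Huang and Valtorta, 2006] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.

[Ibeling and Icard, 2023] D. Ibeling and T. Icard. Comparing causal frameworks: Potential outcomes, structural models, graphs, and abstractions. *NeurIPS*, 2023.

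[Kivva et al., 2026] Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[Meek, 1995] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[Shpitser and Pearl, 2006] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[Streitberg, 1990] B. Streitberg. Lancaster interactions revisited. *Annals of Statistics*, 18, 1990.

[Tian and Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[von Neumann and Morgenstern, 1944] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

[Wang and Tchetgen Tchetgen, 2018] L. Wang and E. Tchetgen Tchetgen. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society B*, 80, 2018.
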